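# Kraus Rank, Controlled Processes, and Locally Purified States

Claude

*Autonomous unpublished manuscript*

## Abstract

A hidden quantum Markov model has two size parameters: the dimension of its memory and the number of Kraus operators per symbol. Srinivasan et al. (2020) showed that one Kraus operator is too few to reproduce every hidden Markov model, however large the finite memory. We determine how far this separation extends. For processes with $a$ actions and $m\ge2$ observations, we show that (i) without control, two Kraus operators always suffice; (ii) the worst case over classical partially observable Markov decision processes is exactly $a+1$, whatever $m$ is; (iii) for $a\ge2$, the worst case over quantum models is exactly $am+1$, and every smaller value occurs; and (iv) some controlled processes are locally purified states of purification dimension one, yet have no finite-dimensional hidden quantum Markov model at all. The last example refutes the controlled form of an equivalence stated by Srinivasan et al.

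## 1 Introduction

Hidden quantum Markov models (HQMMs) generate sequences by repeatedly measuring a quantum memory (Monras et al., 2010). Their tensor network counterparts are locally purified states (LPS; Glasser et al., 2019), in which the number of Kraus operators per symbol is called the purification dimension. Models with a single Kraus operator are known as norm-observable operator models (NOOMs; Zhao and Jaeger, 2010) or, when actions are present, as quantum observable Markov decision processes (QOMDPs; Barry et al., 2014). Srinivasan et al. (2020) related these families and showed that some hidden Markov models (HMMs) have no finite-dimensional NOOM. It is natural to ask whether the same can be said of two Kraus operators, or of any fixed number.

The question has a physical meaning. The number of Kraus operators is the dimension of the ancilla that a device must discard at each step, in addition to its visible output. The standard bound for a $d$-dimensional memory is $d^2$ (Choi, 1975), and this bound is used in recent resource counts for quantum agents (Sundar and Elliott, 2026). We ask how much of this ancilla can be traded for a larger finite memory.

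Most earlier lower bounds concern the memory itself (Zonnios et al., 2024; Riechers and Elliott, 2025). Fanizza et al. (2024) found uncontrolled processes of finite linear dimension that have no HQMM. Two lines of work are closer to ours. Elliott et al. (2022, Theorem 2) showed that a quantum agent with one pure memory state per causal state may need a nontrivial discarded register. In automata theory, the cost of overwriting an input goes back to Nayak (1999), and the count "alphabet size plus one" appears for deterministic and zero-error quantum recognizers of regular languages (Kıyak and Say, 2023). Our deterministic example in Section 4 adapts these arguments. The new difficulties come from random observations and from memories whose states cannot be distinguished with certainty.

**Summary of Contributions.** Section 2 defines the Kraus rank of a process as the minimum over all its finite-dimensional models. Sections 3 to 6 determine its largest value in each class:

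| Class of processes | No control ($a=1$) | Control ($a\ge2$) |
|---|---|---|
| Classical (HMM, POMDP) | $2$ | $a+1$ |
| Quantum (HQMM, IO-HQMM) | $2$ | $am+1$ |
| Locally purified (LPS, IO-LPS) | $2$ | $\infty$ |

The lower bound in the first column is the separation of Srinivasan et al. All proofs are in the Appendix.

**Notation.** Actions are $\alpha\in\{1,\dots,a\}$ and observations are $y\in\{1,\dots,m\}$, with $m\ge2$. A *letter* is a pair $s=(\alpha,y)$, a *word* is a finite string of letters, and $\emptyset$ is the empty word. Operators indexed by a word are applied in time order, so $\mathbf L_{s_1\cdots s_n}=\mathbf L_{s_n}\cdots\mathbf L_{s_1}$. We write $\dagger$ for adjoints, $\succeq$ for the positive semidefinite order, $e_j$ for basis vectors and $\mathbf 1$ for the all-ones vector. All memories are finite-dimensional.

## 2 Locally Purified States and the Kraus Rank of a Process

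A *process* is a nonnegative function $P$ on words such that $P(\emptyset)=1$ and
$$\sum_yP\big(u(\alpha,y)\big)=P(u)\qquad\text{for all }u,\alpha. \tag{1}$$
Here $P(u)$ is the probability of the observations in $u$ given its actions.

**Definition 1 (IO-LPS and IO-HQMM).** A uniform input-output LPS of purification dimension $\mu$ consists of a Hilbert space $H$, boundary matrices $\sigma,\rho_0\succeq0$, and maps
$$\mathbf L_s(\rho)=\sum_{\beta=1}^{\mu}A_{s,\beta}\,\rho\,A_{s,\beta}^\dagger .$$
It computes the function $u\mapsto\operatorname{tr}(\sigma\mathbf L_u(\rho_0))$. It is an input-output HQMM if $\sigma=I$, $\operatorname{tr}\rho_0=1$, and $\sum_{y,\beta}A_{(\alpha,y),\beta}^\dagger A_{(\alpha,y),\beta}=I$ for every $\alpha$.

If an IO-LPS computes a process, then summing over any number of future observations changes nothing, whichever future actions are taken. It therefore equals its own non-terminating limit in the sense of Srinivasan et al.

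**Definition 2 (Kraus rank of a process).** The Kraus rank $\kappa(P)$ is the least $\mu$ such that some IO-HQMM with $\mu$ Kraus operators per letter computes $P$. If no IO-HQMM computes $P$, then $\kappa(P)=\infty$.

The QOMDPs are the processes with $\kappa=1$. For $a=1$ these are the NOOMs, since the initial state can be purified.

**Unifilar Models.** Our examples use a finite set of *modes* $c$ with spaces $H_c$, a transition function $\delta(c,s)$, and operators $K_{c,s}:H_c\to H_{\delta(c,s)}$. Let $K_{c,u}$ be the product along the path of $u$ from $c$. Started from a unit vector $\psi\in H_c$, the model computes $\|K_{c,u}\psi\|^2$. It is an IO-LPS of purification dimension one on $\bigoplus_cH_c$. This IO-LPS need not be trace-preserving, even if every mode is normalized, because different modes can merge.

## 3 Hidden Markov Models and Hidden Quantum Markov Models

Without control, a model can generate a whole block of observations in advance. However long the block is, it leaves behind a register of dimension at most $d^2$. This register can be discarded one qubit at a time during the next block. So an elementary blocking argument shows that the separation of HMMs from NOOMs cannot be raised by even one level.

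**Theorem 3.1.** *Let $a=1$. Every process computed by an LPS, and so every HMM and HQMM, has $\kappa\le2$. Some HMM has $\kappa=2$.*

For fixed $a$ and $m$, this construction and those of the next two sections enlarge the memory only polynomially.

## 4 Partially Observable Markov Decision Processes

A $d$-state POMDP computes $P(u)=\mathbf 1^TT_ux_0$, where $x_0$ is a probability vector, each $T_s$ is nonnegative, and $\sum_yT_{(\alpha,y)}$ is column-stochastic for each $\alpha$.

A block can no longer be generated in advance, since its actions are unknown. A simulator could record the block as it happens, but the record takes $am$ values per step and must eventually be discarded.

**Recycling the Seed.** We avoid paying for the observations by reading them from a random seed with the interval algorithm of Han and Hoshi (1997). The seed is stored as a Walsh function. After a block is observed, what remains of the seed is a sum of a few Walsh functions on subintervals. These can be relabelled isometrically as fresh seeds. Only the actions and a logarithmic number of further bits need to be discarded.

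**Theorem 4.1.** *The Kraus ranks of POMDPs with $a$ actions and $m\ge2$ observations are exactly $1,\dots,a+1$.*

In particular, QOMDPs do not contain all POMDPs as processes on the same alphabets. The theorem gives the exact number of Kraus operators that restores the containment.

## 5 Input-Output Hidden Quantum Markov Models

Recording each block gives $\kappa\le am+1$ for every IO-HQMM. The preceding theorems suggest that the factor $m$ could be removed. We show that it is necessary as soon as there are two actions.

**The Example.** A first stage uses shears to prepare a vector $x$. Finite memory forces any simulator to admit states that depend quadratically on $x$, and from these we extract a linear copy of the vector inside the simulator.

A second stage measures the vector weakly in incompatible bases and remembers the most recent letter. Each letter then embeds the space of all such copies isometrically into the copies that remember that letter, tensored with the discarded ancilla. Counting dimensions gives the bound. Two familiar ideas enter: repeated weak measurements become projective (Bauer and Bernard, 2011), and linearly independent Kraus products make an operation extremal (Choi, 1975).

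**Theorem 5.1.** *For $a,m\ge2$, the Kraus ranks of IO-HQMMs are exactly $1,\dots,am+1$.*

**Corollary 5.1 (An infinite hierarchy with two actions).** *With two actions and arbitrary finite observation sets, every POMDP has $\kappa\le3$, while every positive integer is the Kraus rank of some IO-HQMM.*

## 6 Input-Output Locally Purified States

Without control, a fixed point of the transfer operator supplies an inner product that makes an LPS trace-preserving. Srinivasan et al. (2020, Theorem C.1) state that non-terminating uniform IO-LPS and IO-HQMMs are likewise equivalent. With control, however, a single inner product must serve all actions. This can be impossible even after enlarging the memory.

Our example prepares $x\otimes x$ with $x\in\mathbb R^2$. Its two actions measure the two decompositions
$$\|x\|^4=x_1^2\|x\|^2+x_2^2\|x\|^2=(x_1^2-x_2^2)^2+(2x_1x_2)^2 .$$
No positive semidefinite matrix polynomial of degree four supports both measurements. This obstruction resembles the non-quantum rotation boxes of Aloy et al. (2023). In their setting a degree bound is assumed, whereas here it follows from finite memory.

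**Theorem 6.1 (IO-HQMM $\subsetneq$ IO-LPS).** *For all $a,m\ge2$, an IO-LPS of purification dimension one on $\mathbb C^{40}$ computes a process with $\kappa=\infty$. For each action, its transfer operator has a simple eigenvalue $1$, and all other eigenvalues have smaller modulus.*

The example thus meets the spectral assumption that Srinivasan et al. use in the uncontrolled case. If its actions are drawn uniformly at random and reported with the observations, the resulting uncontrolled process is a NOOM, by Lemma 2 below. Their undecidability theorem for planning uses only inclusions and is unaffected.

## 7 Conclusion

We determined how many Kraus operators exact simulation requires when any finite memory is allowed. Without control, the only separation is between one operator and two. With control, the cost of a classical process is bounded in terms of its actions alone, a quantum process can also force its observations to be discarded, and a locally purified state may have no trace-preserving model.

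Our controlled lower bounds use transient initial modes, which account for the final $+1$. We leave open the corresponding maxima for recurrent processes, the optimal memory overhead, and the effect of allowing approximation.

## Appendix A: Proofs of Theorems

For an IO-HQMM, put $V_s=\sum_\beta A_{s,\beta}\otimes|\beta\rangle$ and define the *effects* $E_u=\mathbf L_u^\dagger(I)$. They satisfy
$$\sum_yE_{u(\alpha,y)}=E_u,\qquad E_{su}=\sum_\beta A_{s,\beta}^\dagger E_uA_{s,\beta}. \tag{2}$$

### A.1 Three conversions

A *periodic model* of period $\ell$ and garbage dimension $g$ has spaces $H_0,\dots,H_{\ell-1}$ and $H_\ell=H_0\otimes\mathbb C^g$, and an initial state on $H_0$. Its operators $B_{t,s}:H_{t-1}\to H_t$ satisfy $\sum_yB_{t,(\alpha,y)}^\dagger B_{t,(\alpha,y)}=I$. It applies them cyclically and traces out $\mathbb C^g$ after every $\ell$ steps.

**Lemma 1.** *If $g\le\mu^\ell$, the process of such a model has $\kappa\le\mu$.*

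*Proof.* Embed $\mathbb C^g$ in a buffer $(\mathbb C^\mu)^{\otimes\ell}$ and set
$$H=\bigoplus_{t=0}^{\ell-1}H_t\otimes(\mathbb C^\mu)^{\otimes(\ell-t)}.$$
On summand $t$, let $A_{s,\beta}$ apply $B_{t+1,s}$ to $H_t$ and $\langle\beta|$ to the last buffer factor. It maps summand $t$ into summand $t+1$ modulo $\ell$. Distinct summands have orthogonal images, so the normalization in Definition 1 holds. Start in summand $0$ with any buffer state. Buffer factors are only stored and traced out, so the probabilities are unchanged. ∎

The next lemma is the gauge argument of Srinivasan et al., with a Cesàro mean in place of their spectral assumption.

**Lemma 2.** *If $a=1$ and an LPS of purification dimension $\mu$ computes a process $P$, then $\kappa(P)\le\mu$.*

*Proof.* Restrict to the span of the supports of all $\mathbf L_u(\rho_0)$, which is invariant under the Kraus operators. A finite sum of these states is positive definite there. By (1), the matrices $\sigma_n=\sum_{|w|=n}\mathbf L_w^\dagger(\sigma)\succeq0$ satisfy $\operatorname{tr}(\sigma_n\mathbf L_u(\rho_0))=P(u)$, so they are bounded.

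A limit point $\sigma_*$ of their Cesàro means satisfies the same identities, and also $\sum_{s,\beta}A_{s,\beta}^\dagger\sigma_*A_{s,\beta}=\sigma_*$. Its kernel is therefore invariant. The quotient by this kernel, with inner product $\sigma_*$, is the required HQMM. ∎

**Lemma 3.** *Suppose a unifilar model satisfies $\sum_yK_{c,(\alpha,y)}^\dagger K_{c,(\alpha,y)}=I$ for all $c,\alpha$. Suppose that for each $c'$ and $s$, at most $k$ modes $c$ have $\delta(c,s)=c'$ and $K_{c,s}\ne0$. Then its process has $\kappa\le k$.*

*Proof.* For each $c'$ and $s$, give these modes distinct colours in $\{1,\dots,k\}$. Let $A_{s,\beta}$ be the sum of the $K_{c,s}$ of colour $\beta$. Its summands have orthogonal domains and orthogonal ranges, which gives the normalization. The state evolves exactly as in the unifilar model. ∎

### A.2 Proof of Theorem 3.1

**Upper bound.** By Lemma 2, start with an HQMM on $\mathbb C^d$. Choose $\ell\ge1$ with $2^\ell\ge d^2$. For each string $w$ of $\ell$ observations, choose Kraus operators $M_{w,1},\dots,M_{w,d^2}$ for $\mathbf L_w$. Then $W=\sum_{w,j}M_{w,j}\otimes|j\rangle\otimes|w\rangle$ is an isometry.

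Take $H_0=\mathbb C^d$ and $H_t=\mathbb C^d\otimes\mathbb C^{d^2}\otimes(\mathbb C^m)^{\otimes(\ell-t)}$ for $1\le t\le\ell$. Let $B_{t,y}$ apply $\langle y|$ to the first remaining observation factor, preceded by $W$ when $t=1$. This periodic model implements $\mathbf L_w$ on each block and has $g=d^2$. Lemma 1 gives $\kappa\le2$. Here and below, agreement on whole blocks implies agreement on all words, by (1).

**Lower bound.** For completeness we give a short argument for the example of Srinivasan et al.:
$$T_1=\begin{pmatrix}1/4&1/2\\3/4&0\end{pmatrix},\qquad T_2=\begin{pmatrix}0&0\\0&1/2\end{pmatrix},\qquad x_0=e_1 .$$
It has $P(1^n)=\frac65(\frac34)^n-\frac15(-\frac12)^n$. Suppose this equals $\|\phi^n\psi\|^2$ for all $n\ge0$. Split the space into invariant parts on which $\phi$ is nilpotent and invertible, and let $\psi'$ be the component of $\psi$ in the second part.

Then $\|\phi^n\psi'\|^2$ is a nonnegative exponential polynomial on $\mathbb Z$. It agrees with the formula for large $n$, hence for all integers $n$. But the formula is negative at $n=-6$. ∎

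### A.3 Proof of Theorem 4.1

**Upper bound.** Fix a $d$-state POMDP and a period $\ell$. Put $N=\lceil\log_2(2dm^\ell)\rceil$.

*Intervals.* For each hidden state $h$ and word $u$ with $|u|\le\ell$, define a half-open interval $I_{h,u}$ of length $\mathbf 1^TT_ue_h$ as follows. Start with $I_{h,\emptyset}=[0,1)$. For each $\alpha$, partition $I_{h,u}$ into the intervals $I_{h,u(\alpha,y)}$. When $|u|=\ell$, partition $I_{h,u}$ into intervals $I_{h,u,h'}$ of length $T_u(h',h)$.

Cut each $I_{h,u,h'}$ into *pieces*. The full pieces are its maximal dyadic subintervals of length at least $2^{-N}$, with at most two of each length. What remains consists of at most two leftover pieces, each inside one dyadic interval of length $2^{-N}$. Number the pieces of each interval by $i\le2N+4$.

*Seeds.* For $z\in\{0,1\}^N$, let $\chi_z(\omega)=(-1)^{\sum_jz_j\omega_j}$, where the $\omega_j$ are the binary digits of $\omega$. These functions are orthonormal in $L^2[0,1)$. Their restrictions to a piece are pairwise either orthogonal or equal up to sign. They form $2^{N-j}$ classes on a full piece of length $2^{-j}$, and one class on a leftover piece. Choose a normalized representative of each class.

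Fix $h$ and an action string $\boldsymbol\alpha$ of length $\ell$. As $u$ ranges over words with these actions and $h'$ over states, the intervals $I_{h,u,h'}$ partition $[0,1)$. Their representatives therefore form an orthonormal family $\mathcal F_{h,\boldsymbol\alpha}$ of size at most
$$2^N+2dm^\ell\le2^{N+1}.$$
Label its members $f$ injectively by pairs $(z(f),b(f))\in\{0,1\}^N\times\{0,1\}$. Let $h'(f)$ and $i(f)$ be the final state and the piece number of $f$.

*The model.* For $t<\ell$, let $H_t$ be the direct sum, over $h$ and action strings $\boldsymbol\alpha$ of length $t$, of the spaces
$$\operatorname{span}\{\chi_z1_{I_{h,u}}:\ z\in\{0,1\}^N,\ u\text{ has actions }\boldsymbol\alpha\}.$$
Thus $H_0$ has the orthonormal basis $|h,\chi_z\rangle$.

The letter $(\alpha,y)$ maps summand $(h,\boldsymbol\alpha)$ to summand $(h,\boldsymbol\alpha\alpha)$. It multiplies by the indicator of $\bigcup_uI_{h,u(\alpha,y)}$, where $u$ ranges over words with actions $\boldsymbol\alpha$. These $m$ sets partition $[0,1)$, so the operators are normalized.

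At step $\ell$, the result lies in $\bigoplus\operatorname{span}\mathcal F_{h,\boldsymbol\alpha}$, and we follow the multiplication with the map
$$f\in\mathcal F_{h,\boldsymbol\alpha}\ \longmapsto\ |h'(f),\chi_{z(f)}\rangle\otimes|h,\boldsymbol\alpha,h'(f),i(f),b(f)\rangle .$$
It sends distinct orthonormal basis vectors to distinct orthonormal basis vectors, so it is an isometry. The garbage dimension is $g=2d^2(2N+4)a^\ell$.

*Correctness.* Start a block in $|h,\chi_z\rangle$ and observe $u$. Before the last isometry, the vector is
$$\chi_z1_{I_{h,u}}=\sum_{h',i}\pm\sqrt{w_{h',i}}\;f_{h',i},$$
where $w_{h',i}$ is the length of piece $i$ of $I_{h,u,h'}$ and $f_{h',i}$ is a representative on that piece. These terms receive different garbage labels. Tracing out the garbage therefore leaves a mixture of basis states $|h',\chi_{z'}\rangle$, with total weight $T_u(h',h)$ on each $h'$.

Start from $\sum_hx_0(h)|h,\chi_0\rangle\langle h,\chi_0|$. By induction, after any word $u$ made of whole blocks, the state is diagonal with hidden-state marginal $T_ux_0$. So the model computes $P$. Since $N=O(\ell)$, we have $g\le(a+1)^\ell$ for large $\ell$. Lemma 1 gives $\kappa\le a+1$.

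**Attaining each value.** A constant output has $\kappa=1$, and Theorem 3.1 covers $a=1$. Let $a\ge2$ and $2\le k\le a+1$. Choose a surjection $\pi$ from the actions onto $\{1,\dots,k-1\}$.

Take states $(p,r)\in\mathbb Z_k^2$, starting at $(0,0)$. Action $1$ leads to $(\pi(1),r+1)$, and any other action $\alpha$ leads to $(\pi(\alpha),p)$. The observation is $1$ if the new second coordinate is $0$, and is $2$ otherwise. Lemma 3, with one-dimensional spaces, gives $\kappa\le k$.

Consider any IO-HQMM for this process with $\mu$ Kraus operators. Let $G_c$ be the span of the supports of $\mathbf L_u(\rho_0)$ over words $u$ leading to the state $c$. Repeating action $1$ reveals $r$, and doing so after action $2$ reveals $p$. Any two states are thus distinguished with certainty by some action string, so the spaces $G_c$ are mutually orthogonal.

Put $G=\bigoplus_cG_c$ and $G^{(p)}=\bigoplus_rG_{(p,r)}$. Each $V_{(\alpha,y)}$ maps $G$ into $G^{(\pi(\alpha))}\otimes\mathbb C^\mu$. The images for different $y$ are orthogonal, because the new state determines $y$. Hence $\sum_yV_{(\alpha,y)}$ is an isometry on $G$, and $\dim G\le\mu\dim G^{(p)}$ for $p=1,\dots,k-1$. Summing over $p$ and using $G^{(0)}\ne0$ gives
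$$(k-1)\dim G\le\mu\big(\dim G-\dim G^{(0)}\big)<\mu\dim G. \tag{3}$$
Therefore $\mu\ge k$. ∎

### A.4 The preparation stage

Theorems 5.1 and 6.1 use unifilar models with a common first stage, depending on integers $d\ge2$ and $\eta\in\{1,2\}$. Put $v_0=-\mathbf 1\in\mathbb R^d$ and $v_j=e_j$ for $1\le j\le d$. On $\mathbb C\oplus\mathbb C^d$, define
$$S_j(t,x)=(t,x+tv_j),\qquad\Pi(t,x)=x .$$
Choose $\lambda>0$ with $\lambda\|S_j\|^\eta\le\frac12$ for all $j$.

The stage has modes $0,\dots,d$, each with space $(\mathbb C\oplus\mathbb C^d)^{\otimes\eta}$. It starts in mode $0$ with the vector $(1,0)^{\otimes\eta}$. In mode $j$:

- The letter $(1,1)$ applies $\lambda S_j^{\otimes\eta}$ and stays in mode $j$.
- If $j<d$, a letter $(\alpha,1)$ with $\alpha\ne1$ applies the identity and leads to mode $j+1$. If $j=d$, it applies $\Pi^{\otimes\eta}$ and leads to the *entry mode* $c_0$ of a second stage.
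- The letter $(\alpha,2)$, called a *failure*, applies $(I-K^\dagger K)^{1/2}$, where $K$ is the operator for $(\alpha,1)$. Its target is specified in each example.
- All other letters have operator zero.

For $n\in\mathbb N^{d+1}$, the word
$$u(n)=(1,1)^{n_0}(2,1)\cdots(1,1)^{n_d}(2,1)$$
delivers $\lambda^{|n|}x(n)^{\otimes\eta}$ to $c_0$. Here $|n|=\sum_jn_j$ and $x(n)=(n_j-n_0)_{j=1}^d$. For real $x$, put $f_u(x)=\|K_{c_0,u}x^{\otimes\eta}\|^2$.

**Lemma 4.** *Suppose an IO-HQMM with effects $E_u$ computes the function of such a model. Then there is a matrix polynomial $J$, homogeneous of degree $2\eta$, such that*
$$J(x)\succeq0,\qquad\operatorname{tr}(E_uJ(x))=f_u(x)\qquad\text{for all }x\in\mathbb R^d\text{ and all }u.$$

*Proof.* Put $R(n)=\lambda^{-2|n|}\mathbf L_{u(n)}(\rho_0)$. Then $R(n)\succeq0$ and $\operatorname{tr}(E_uR(n))=f_u(x(n))$. Taking $u=\emptyset$ gives $\|R(n)\|\le\|x(n)\|^{2\eta}$.

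By the Jordan form of $\mathbf L_{(1,1)}$, once all $n_j$ exceed a constant we have a finite expansion
$$R(n)=\sum_\zeta\zeta^nR_\zeta(n).$$
Here $\zeta\in(\mathbb C\setminus\{0\})^{d+1}$, $\zeta^n=\prod_j\zeta_j^{n_j}$, and each $R_\zeta$ is a matrix polynomial.

A suitable polynomial in the shift $n_j\mapsto n_j+1$ extracts the terms with a prescribed $\zeta_j$. Each term is therefore a finite linear combination of translates of $R$, and so is $O(|n|^{2\eta})$. It follows that $R_\zeta=0$ if some $|\zeta_j|>1$, and that $\deg R_\zeta\le2\eta$ if all $|\zeta_j|=1$. Let $\tilde J$ be the homogeneous part of degree $2\eta$ of $R_{\mathbf 1}$.

Fix $\nu\in(0,\infty)^{d+1}$. Average $\tau^{-2\eta}R(n)$ over the integer box with corner $\lfloor\tau\nu\rfloor$ and side $\lfloor\sqrt\tau\rfloor$, and let $\tau\to\infty$. Terms with some $|\zeta_j|<1$ decay exponentially. For each remaining term, $\tau^{-2\eta}R_\zeta(n)$ approaches a constant uniformly on the box, and the average of $\zeta^n$ tends to zero unless $\zeta=\mathbf 1$. The averages thus converge to $\tilde J(\nu)$. Hence
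$$\tilde J(\nu)\succeq0,\qquad\operatorname{tr}(E_u\tilde J(\nu))=f_u(x(\nu)). \tag{4}$$

Now take any $\nu\in\mathbb R^{d+1}$. Since $x(\nu+\tau\mathbf 1)=x(\nu)$, equation (4) shows that the polynomial $\tau\mapsto\tilde J(\nu+\tau\mathbf 1)$ is bounded for large $\tau$. It is therefore constant, and (4) holds for every $\nu$. Take $J(x)=\tilde J(0,x)$. ∎

**Lemma 5.** *Let $J$ be as in Lemma 4. Suppose $Q_i\succeq0$, $\sum_iQ_i=I$, and $\operatorname{tr}(Q_iJ(x))=\gamma_i(x)^2$, where each $\gamma_i$ is a product of $\eta$ nonzero real linear forms. Then there are constant matrices $C_{ij}$ with $Q_iJ(x)Q_j=\gamma_i(x)\gamma_j(x)C_{ij}$.*

*Proof.* Since $Q_i^2\preceq Q_i$, we have $\|Q_iJ(x)^{1/2}\|\le|\gamma_i(x)|$. Each entry of $Q_iJ(x)Q_j$ is thus a polynomial bounded in modulus by $|\gamma_i\gamma_j|$ on $\mathbb R^d$. It vanishes on the kernel of the first linear factor, so that factor divides it. By continuity, the quotient is bounded by the modulus of the remaining product. Repeating shows that $\gamma_i\gamma_j$ divides the entry, and comparing degrees shows that the quotient is constant. ∎

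### A.5 Proof of Theorem 5.1

**Upper bound.** Take an IO-HQMM on $\mathbb C^d$, with $V_s:\mathbb C^d\to\mathbb C^d\otimes F$. Composing these maps gives $V_u:\mathbb C^d\to\mathbb C^d\otimes F^{\otimes|u|}$. The range of $V_u$ lies in $\mathbb C^d\otimes F_u$, where $F_u$ is spanned by the $d^2$ vectors $(\langle i|\otimes I)V_u|j\rangle$.

For $t<\ell$, set $H_t=\bigoplus_{|u|=t}\operatorname{range}V_u$. The letter $s$ maps summand $u$ to summand $us$ by applying $V_s$ to the factor $\mathbb C^d$. These operators are normalized, since distinct summands have orthogonal images.

The last step maps into $\mathbb C^d\otimes\bigoplus_{|u|=\ell}F_u$, and tracing out the second factor implements $\mathbf L_u$. Thus $g\le d^2(am)^\ell$, which is at most $(am+1)^\ell$ once $\ell\ge2(am+1)\ln d$. Lemma 1 gives $\kappa\le am+1$.

**The example.** The value $1$ is trivial, so fix $2\le k\le am+1$. Choose a surjection $\pi$ from the *letters* onto $\{1,\dots,k-1\}$, and numbers $1/m<\theta_0<\dots<\theta_{k-1}<1$. For $0\le r<k$ and $1\le i,y\le m$, define
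$$q_{r,i}(y)=\begin{cases}\theta_r&y=i,\\(1-\theta_r)/(m-1)&y\ne i,\end{cases}\qquad D_{r,y}=\operatorname{diag}\Big(\sqrt{q_{r,i}(y)}\Big)_{i=1}^m .$$
The distributions $q_{r,i}$ are strictly positive and pairwise distinct.

Let $U$ be a real orthogonal $m\times m$ matrix with no zero entry. One can take the normalized Hadamard matrix for $m=2$, and $I-\frac2m\mathbf 1\mathbf 1^T$ otherwise. Put $U_1=I$ and $U_\alpha=U$ for $\alpha\ne1$.

Use the preparation stage with $d=m$ and $\eta=1$, letting failures stay in their current mode. The second stage has modes $(p,r)\in\{0,\dots,k-1\}^2$, each with space $\mathbb C^m$, and entry mode $c_0=(0,0)$. For $s=(\alpha,y)$, put
$$K_{(p,r),s}=D_{r,y}U_\alpha,\qquad\delta((p,r),s)=\begin{cases}(\pi(s),r)&\alpha=1,\\(\pi(s),p)&\alpha\ne1.\end{cases}$$
These operators are real and invertible. Lemma 3 gives $\kappa\le k$.

Now take any IO-HQMM for this process, on a space $H$ and with $\mu$ Kraus operators. For each second-stage mode $c$, define the vector space
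$$G_c=\Big\{X:\mathbb C^m\to H\text{ linear}\ :\ \sup_u\big\|E_u^{1/2}XK_{c,u}^{-1}\big\|<\infty\Big\}.$$
We give the linear maps $\mathbb C^m\to H$ the inner product $\operatorname{tr}(X^\dagger X')$.

**Step 1: $G_{c_0}\ne0$.** Consider the words of length $n$ that use only action $1$. Let $Q_i^{(n)}$ be the sum of $E_u$ over those whose most frequent observation is $i$, with ties broken arbitrarily. Along a subsequence, these converge to matrices $Q_i\succeq0$ with $\sum_iQ_i=I$.

On such words, $f_u(x)$ is the mixture $\sum_ix_i^2q_{0,i}^{\otimes n}$. With $J$ from Lemma 4, the law of large numbers gives $\operatorname{tr}(Q_iJ(x))=x_i^2$. Apply Lemma 5 and evaluate at $x=\mathbf 1$ to identify the constants. This gives
$$J(x)=Q(x)J(\mathbf 1)Q(x),\qquad Q(x)=\sum_ix_iQ_i .$$

Since $\operatorname{tr}J(\mathbf 1)=m$, there is a vector $\xi\ne0$ with $\xi\xi^\dagger\preceq J(\mathbf 1)$. Define $Xx=Q(x)\xi$, so that $X\mathbf 1=\xi\ne0$. For real $x$,
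$$\|E_u^{1/2}Xx\|^2\le\operatorname{tr}(E_uJ(x))=\|K_{c_0,u}x\|^2 .$$
As $K_{c_0,u}$ is real, every column of $E_u^{1/2}XK_{c_0,u}^{-1}$ has norm at most one. Hence $X\in G_{c_0}$.

**Step 2: inner products are preserved.** For $X\in G_c$ and $X'\in G_{c'}$, the matrices
$$Z_u=(K_{c,u}^{-1})^\dagger X^\dagger E_uX'K_{c',u}^{-1}$$
are uniformly bounded in norm, say by $C$. We claim that
$$Z_s=Z_\emptyset\ \text{ for every letter }s,\qquad Z_\emptyset=0\ \text{ if }c\ne c'. \tag{5}$$

Let $u$ lead from $c$ and $c'$ to $(p,r)$ and $(p',r')$. By (2), for every $\alpha$,
$$Z_u=U_\alpha^T\Big(\sum_yD_{r,y}Z_{u(\alpha,y)}D_{r',y}\Big)U_\alpha . \tag{6}$$
Action $1$ preserves $r$ and $r'$. Iterating (6) $n$ times with this action gives
$$|Z_u(i,j)|\le C\Big(\sum_y\sqrt{q_{r,i}(y)q_{r',j}(y)}\Big)^n .$$
By Cauchy–Schwarz, the sum is less than one unless $(r,i)=(r',j)$. So every $Z_u$ is diagonal, and it vanishes if $r\ne r'$.

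With action $2$, equation (6) now reads $UZ_u=\Delta U$ for a diagonal matrix $\Delta$. No entry of $U$ is zero, so $Z_u(j,j)=\Delta(i,i)$ for all $i,j$. Thus $Z_u=z_uI$ for a scalar $z_u$. If $p\ne p'$, then action $2$ makes the second coordinates differ, so $\Delta=0$ and $z_u=0$. This proves the second part of (5).

Finally, take $u=\emptyset$ in (6). For every $\alpha$,
$$z_\emptyset=\sum_y\sqrt{q_{r,i}(y)q_{r',i}(y)}\;z_{(\alpha,y)}\qquad(i=1,\dots,m).$$
The coefficient matrix has one constant on its diagonal and a smaller positive constant elsewhere, so it is invertible. If $c\ne c'$, then $z_\emptyset=0$ forces every $z_{(\alpha,y)}=0$. If $c=c'$, the rows sum to one, and the unique solution is $z_{(\alpha,y)}=z_\emptyset$. This proves (5).

**Step 3: counting dimensions.** By (5), the spaces $G_c$ are mutually orthogonal. Put $G=\bigoplus_cG_c$ and $G^{(p)}=\bigoplus_rG_{(p,r)}$. For a letter $s$ and $X\in G_c$, define
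$$W_sX=\sum_\beta\big(A_{s,\beta}XK_{c,s}^{-1}\big)\otimes|\beta\rangle .$$
We have $A_{s,\beta}^\dagger E_uA_{s,\beta}\preceq E_{su}$ and $K_{c,su}=K_{\delta(c,s),u}K_{c,s}$. Each $A_{s,\beta}XK_{c,s}^{-1}$ therefore lies in $G_{\delta(c,s)}$. So $W_s$ extends linearly to a map $G\to G^{(\pi(s))}\otimes\mathbb C^\mu$.

For $X\in G_c$ and $X'\in G_{c'}$, equation (5) gives
$$\langle W_sX,W_sX'\rangle=\operatorname{tr}Z_s=\operatorname{tr}Z_\emptyset=\langle X,X'\rangle .$$
Thus $W_s$ is an isometry, and $\dim G\le\mu\dim G^{(p)}$ for $p=1,\dots,k-1$. Step 1 gives $G^{(0)}\ne0$, so (3) yields $\mu\ge k$. Hence $\kappa=k$. ∎

Corollary 5.1 follows by taking $a=2$ in Theorems 4.1 and 5.1.

### A.6 Proof of Theorem 6.1

**The example.** Use the preparation stage with $d=\eta=2$, and send all failures to a sink mode with space $\mathbb C^9$. The entry mode has space $\mathbb C^2\otimes\mathbb C^2$. Every letter leads from the entry mode or the sink to the sink, with the following operators:

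| Mode and action | Observation $1$ | Observation $2$ |
|---|---|---|
| Entry, $\alpha=1$ | $\langle1\vert\otimes I$ | $\langle2\vert\otimes I$ |
| Entry, $\alpha\ne1$ | $\langle11\vert-\langle22\vert$ | $\langle12\vert+\langle21\vert$ |
| Sink, any $\alpha$ | $\sum_{j=2}^9\vert j-1\rangle\langle j\vert$ | $\vert1\rangle\langle1\vert$ |

Smaller target spaces are embedded isometrically in $\mathbb C^9$, and other observations have operator zero. The total dimension is $3\cdot9+4+9=40$.

The operators are normalized in every case except the entry mode with $\alpha\ne1$. A word that reaches the entry mode contains no failure, so it delivers a multiple of $x\otimes x$ with $x$ real. On $x\otimes x$, the two exceptional operators give
$$\gamma_1(x)=(x_1-x_2)(x_1+x_2),\qquad\gamma_2(x)=2x_1x_2 .$$
Since $\gamma_1^2+\gamma_2^2=\|x\|^4$, equation (1) holds for every word. The model computes a process.

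**No IO-HQMM exists.** Suppose one does, and take $J$ from Lemma 4. Apply Lemma 5 with $Q_1=E_{(2,1)}$ and $Q_2=I-Q_1$. It gives
$$J(x)=\sum_{i,j=1}^2\gamma_i(x)\gamma_j(x)C_{ij}.$$
The pair $(\gamma_1,\gamma_2)$ equals $(1,0)$ at $e_1$ and $(-1,0)$ at $e_2$. Hence $J(e_1)=J(e_2)$. But $\operatorname{tr}(E_{(1,1)}J(x))=x_1^2\|x\|^2$, which is $1$ at $e_1$ and $0$ at $e_2$. This is a contradiction.

**The spectrum.** Fix an action, and let $A_y$ be its operators on $\mathbb C^{40}$. The sink vector $|1\rangle$ is fixed by $A_2$ and annihilated by the others. Let $\hat A_y$ be the induced operators on the quotient by this vector.

Any product of eight $\hat A_y$ annihilates the sink. Under action $1$, a path that stays in a preparation mode contracts by at least a factor of two per step, and every other nonzero transition enters the sink. Under any other action, every nonzero path enters the sink within four steps. In both cases $\sum_{|w|=n}\|\hat A_w\|^2\to0$.

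It follows that $\hat A_2$ and $\sum_y\overline{\hat A_y}\otimes\hat A_y$ have spectral radius less than one. The transfer operator $\sum_y\overline{A_y}\otimes A_y$ is block triangular, with diagonal blocks $1$, $\hat A_2$, $\overline{\hat A_2}$ and $\sum_y\overline{\hat A_y}\otimes\hat A_y$. This proves the spectral claim. ∎
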